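\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,fullpage}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\Ko}{K^{\circ}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\argmin}{argmin}

\title{No-Regret Optimizers That Forget Are Mirror Descent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We prove a converse to the regret bound for mirror descent. Consider any deterministic online optimizer on a convex body whose steps have size $O(\alpha_t)$, and whose only memory on the time scale $1/\alpha_t$ is its current iterate. If it has no regret, then at almost all times, away from the boundary, it is asymptotically mirror descent in a geometry that does not depend on the data. We assume no formula for the update, no continuity in the gradients, and no time invariance. Under a nondegeneracy condition we obtain a necessary and sufficient condition for no regret that includes the boundary. The time scale $1/\alpha_t$ is sharp. As consequences, Adam, AdamW, Muon, Lion and their relatives have linear regret on every convex body, as does gradient descent in any non-Hessian metric.
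\end{abstract}

\maketitle

\section{Introduction}

Let $K\subset\R^d$ be a compact convex set with nonempty interior $\Ko$. Let $\G\subset\R^d$ be a bounded set whose convex hull contains a neighborhood of $0$, such as a ball or $\{2,-1\}^d$. At time $t\geq1$, an \emph{optimizer} chooses $x_t\in K$ as a deterministic function of $g_1,\ldots,g_{t-1}\in\G$, and then pays the loss $\ip{g_t}{x_t}$. A \emph{run} is a gradient sequence together with the resulting iterates. Its regret is
\[
R_T:=\max_{u\in K}R_T(u),\qquad R_T(u):=\sum_{t=1}^T\ip{g_t}{x_t-u}.
\]
The optimizer has \emph{no regret} if $\limsup_{T\to\infty}R_T/T\leq0$ for every run. Otherwise it has \emph{linear regret}. Throughout, we fix step sizes $\alpha_t>0$ with
\begin{equation}\label{steps}
\lim_{t\to\infty}\alpha_t=0,\qquad \lim_{t\to\infty}\Big(\frac1{\alpha_{t+1}}-\frac1{\alpha_t}\Big)=0,
\end{equation}
for example $\alpha_t=t^{-p}$ with $0<p<1$. The optimizer has \emph{small steps} if $|x_{t+1}-x_t|=O(\alpha_t)$ uniformly over runs.

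The classical way to achieve no regret is mirror descent \cite{NY,BT}. One fixes a strongly convex function $\psi$ and sets
\[
x_{t+1}=\argmin_{u\in K}\big(B_\psi(u,x_t)+\ip{\alpha_tg_t}{u}\big),\qquad
B_\psi(u,a):=\psi(u)-\psi(a)-\ip{\nabla\psi(a)}{u-a}.
\]
The optimizers used to train neural networks instead estimate their geometry from recent gradients. Adam \cite{KB} starts from $m_0=v_0=0$ and computes, coordinatewise,
\begin{equation}\label{adam}
m_t=\beta_1m_{t-1}+(1-\beta_1)g_t,\qquad v_t=\beta_2v_{t-1}+(1-\beta_2)g_t^2,\qquad H_t=\frac{m_t}{\sqrt{v_t}+\eps}.
\end{equation}
It then projects $x_t-\alpha_tH_t$ onto $K$. Reddi, Kale and Kumar \cite{RKK} showed that Adam can have linear regret when $\beta_1<\sqrt{\beta_2}$. Heilman and Mohanty removed this restriction.

\begin{theorem}[{\cite{HM}}]\label{thm:HM}
For all $\beta_1,\beta_2\in[0,1)$ and $\eps\geq0$ there is $\delta>0$ such that Adam on $[-1,1]$, given the repeating slopes $2+\delta,-1,-1$, has $R_T/T\to2\delta/3$.
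\end{theorem}

They also treat AdamW, NAdam, Adan, AdaMax and Muon, one at a time. They observe that their example does not readily extend to methods with long memory, such as AdaGrad and AMSGrad. This leaves a basic question. Are these failures accidents of particular formulas, so that some better rule could adapt to recent gradients and still have no regret? More generally, which optimizers with short memory have no regret?

\subsection{Our Contribution}

We show that mirror descent is the only one. We first define short memory without reference to any formula. Informally, two runs that meet, and then see the same gradients, should stay together.

\begin{definition}[\textbf{Forgetful Optimizer}]\label{def:forget}
An optimizer is \emph{forgetful} if for every compact $Q\subset\Ko$ and all $L,\eta>0$ there are $\delta>0$ and $s_0$ with the following property. Let $s_0\leq s\leq t\leq s+L/\alpha_s$, and let two runs satisfy
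\[
|x_s-x_s'|\leq\delta,\qquad g_j=g_j'\ \text{ for } s\leq j<t,\qquad x_s,\ldots,x_t\in Q.
\]
Then $|x_t-x_t'|\leq\eta$. The optimizer is \emph{forgetful up to the boundary} if this also holds for $Q=K$.
\end{definition}

Gradient descent, heavy ball momentum and Adam with $\eps>0$ are forgetful (Lemma \ref{lem:memory}).

An optimizer may move much more slowly in some directions than in others. For instance, gradient descent on a square with step sizes $t^{-1/2}$ and $t^{-3/4}$ in the two coordinates has no regret. On the time scale $\sqrt t$, it is confined to horizontal segments. The next definition allows for this.

\begin{definition}[\textbf{Mirror Geometry}]\label{def:geom}
Let $\mu>0$. A \emph{$\mu$-mirror geometry} is a partition of $\Ko$ into convex \emph{cells}, each open in its affine hull, together with a continuously differentiable, $\mu$-strongly convex function $\psi$ on each cell. For $a$ in a cell $C$ and $G\in\R^d$, its \emph{mirror step} is
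\[
M(a,G):=\argmin_{u\in\overline C}\big(B_\psi(u,a)+\ip Gu\big),
\]
where $\psi$ is extended to $\overline C$ by taking its lower semicontinuous envelope.
\end{definition}

With the single cell $\Ko$, this is the usual update. The map $M(a,\cdot)$ is $1/\mu$-Lipschitz. Also $M(M(a,G),G')=M(a,G+G')$ whenever $M(a,G)\in C$. So mirror descent started from $x_s$ is at $M(x_s,\sum_{j=s}^{t-1}\alpha_jg_j)$ at time $t$, as long as it remains in its cell.

\begin{theorem}[Main]\label{thm:main}
Suppose a forgetful optimizer with small steps has no regret. Then there are $\mu>0$, a sequence of $\mu$-mirror geometries with mirror steps $M_1,M_2,\ldots$, and a set $\cS\subset\mathbb N$ of density one, none of which depends on the run, such that for every compact $Q\subset\Ko$ and every $L>0$,
\begin{equation}\label{maineq}
\lim_{s\to\infty,\ s\in\cS}\ \sup\Big|x_t-M_s\Big(x_s,\sum_{j=s}^{t-1}\alpha_jg_j\Big)\Big|=0.
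\end{equation}
The supremum is over all runs and all $s\leq t\leq s+L/\alpha_s$ with $x_s,\ldots,x_t\in Q$. Moreover:
\begin{itemize}
\item[(i)] As $s\to\infty$ in $\cS$, each point of $\Ko$ is within $o(1)$ of the iterate $x_s$ of some run.
\item[(ii)] If $\alpha_t=1/\sqrt t$ and $R_T\leq O(\sqrt T)$ uniformly over runs, then each geometry has the single cell $\Ko$.
\end{itemize}
\end{theorem}

Thus, to leading order, a forgetful optimizer with no regret cannot adapt to the data. Its motion depends on the recent gradients only through their weighted sum. Their order, their individual sizes and their variance have no effect. The convex function $\psi$ does not appear in the hypotheses, and we construct it from the regret.

To get a necessary and sufficient condition, we must exclude optimizers that barely move. Let $\G$ be a closed ball centered at $0$. Call an optimizer \emph{responsive} if there is $c>0$ such that, for every $g\in\partial\G$, every compact $Q\subset\Ko$ and every $L>0$,
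\[
\ip g{x_s-x_t}\geq c\sum_{j=s}^{t-1}\alpha_j-o(1)\qquad\text{as }s\to\infty,
\]
uniformly over $s\leq t\leq s+L/\alpha_s$ and over runs with $g_s=\cdots=g_{t-1}=g$ and $x_s,\ldots,x_t\in Q$.

\begin{theorem}\label{thm:iff}
Let an optimizer have small steps, be responsive, and be forgetful up to the boundary. It has no regret if and only if the following holds. There are uniformly strongly convex functions $\psi_1,\psi_2,\ldots$ on $K$ with uniformly Lipschitz gradients, and a set $\cS$ of density one, such that for every $L>0$,
\begin{equation}\label{evi}
\sum_{j=s}^{t-1}\alpha_j\ip{g_j}{x_j-u}\leq B_{\psi_s}(u,x_s)-B_{\psi_s}(u,x_t)+o(1)\qquad\text{as $s\to\infty$ in $\cS$},
\end{equation}
uniformly over all runs, all $u\in K$ and all $s\leq t\leq s+L/\alpha_s$.
\end{theorem}

Inequality \eqref{evi} is the one used in the textbook analysis of mirror descent. So within this class, whenever an optimizer has no regret, the textbook argument proves it.

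For optimizers given by formulas, Theorem \ref{thm:main} yields a simple test. A \emph{rule} is a sequence of maps $H_t\colon K\times\G^t\to\R^d$ that are uniformly bounded and uniformly Lipschitz in the first variable. An optimizer \emph{follows} the rule if it has small steps and
\[
x_{t+1}=x_t-\alpha_tH_t(x_t;g_1,\ldots,g_t)
\]
whenever the right side lies in $\Ko$. Its initial point and its method of projection are otherwise arbitrary. The rule has \emph{memory $W_t$} if changing $g_1,\ldots,g_{t-W_t}$ changes $H_t$ by $o(1)$, uniformly in all arguments. Its \emph{steady response} is $h(x,g):=\lim_{t\to\infty}H_t(x;g,\ldots,g)$.

\begin{theorem}\label{thm:test}
Let a rule have memory $o(1/\alpha_t)$ and a steady response $h$. Suppose some optimizer that follows it has no regret. Then
\[
h(x,g)=A(x)g,\qquad\forall\,x\in\Ko,\ g\in\G,
\]
where $A(x)$ is symmetric and positive semidefinite. Near each point where $A$ is invertible, $A^{-1}$ is the Hessian of a convex function.
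\end{theorem}

Adam and its relatives fail the linearity condition, on every convex body and with any projection. Gradient descent in a non-Hessian metric is linear, but it fails the last condition. The memory scale is sharp: whenever $\alpha_tW_t\to\infty$, some optimizer with memory $W_t$ has no regret and violates \eqref{maineq} (Theorem \ref{thm:sharp}).

\begin{remark}
Our results are asymptotic and concern deterministic optimizers. They give no rate in \eqref{maineq}. Unlike Theorem \ref{thm:HM}, they give neither a periodic counterexample nor the value of its regret. The step size assumptions of \cite{HM} are also slightly weaker than \eqref{steps}; for example, they allow $\alpha_t=1/t$.
\end{remark}

\subsection{Outline of Proof of Theorem \texorpdfstring{\ref{thm:main}}{Main}}

\begin{itemize}
\item Rescale time by $\alpha_s$ and take limits of the set of all runs. At almost all times $s$, this set is close to a limit that is recurrent under time shifts.
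\item In such a limit, no trajectory has positive regret against its own starting point. Otherwise an adversary could wait at that point and replay the trajectory.
\item Let $V(u,a)$ be the largest regret against $u$ that can be forced starting from $a$. It is convex in $u$. A trajectory from $a$ to $b$ has regret at most $V(u,a)-V(u,b)$.
\item This bound is an equality away from the boundary. A piece of duration $\theta$ can be undone with a net loss of $O(\theta^2)$, so the defect vanishes under subdivision. Brouwer's theorem handles the case where $V$ takes the value $+\infty$.
\item Regret is affine in $u$, so the functions $V(\cdot,a)$ along a trajectory differ by affine functions. Hence $V$ is a Bregman divergence, and the trajectory is mirror descent.
\end{itemize}

\subsection{Organization}

Sections \ref{sec:limit}, \ref{sec:start} and \ref{sec:bregman} prepare the proof of Theorem \ref{thm:main}, which is completed in Section \ref{sec:main}. Theorems \ref{thm:iff} and \ref{thm:test} are proved in Sections \ref{sec:iff} and \ref{sec:rules}. Sections \ref{sec:adam} and \ref{sec:others} treat specific optimizers. Appendix \ref{sec:sharp} proves sharpness.

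\subsection{Further Discussion and Related Work}

\subsubsection{Counterexamples for individual optimizers}

Besides \cite{RKK,HM}, the three-periodic construction has been applied to AMSGrad with a decaying maximum \cite{Anon}. Parshakova et al.\ \cite{PKC} show that Muon can fail on a fixed convex Lipschitz function. Dereich et al.\ \cite{DDJ} show that Adam misses the minimizer for asymmetric i.i.d.\ data. Our theorems concern adversarial losses, and this matters. ADOPT \cite{ADOPT} has short memory and converges under independent sampling, but it has linear regret (Section \ref{sec:adam}).

\subsubsection{Characterizations of mirror descent}

Srebro, Sridharan and Tewari \cite{SST} show that, for a broad class of problems, \emph{some} mirror descent has nearly optimal regret. This does not constrain other algorithms. Abernethy, Chen and Wortman Vaughan \cite{ACV} derive a convex potential for market makers from axioms that include path independence. Here path independence is a conclusion.

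For gradient methods in reparametrized coordinates, equivalence with mirror descent is studied in \cite{AW,GLH,LWL}. Barakat et al.\ \cite{Bar} construct a reparametrization without a compatible Hessian for which gradient descent has linear regret. Soleymani, Farina and Jaillet \cite{SFJ} use loops to force linear regret for gradient descent against deviations with nonzero curl. In these works the update rule is given in advance.

\subsubsection{Memory}

Cattaneo and Shigida \cite{CS} approximate optimizers with exponentially decaying memory by memoryless ones. Sweeney \cite{Swe} shows that optimizer state can make data order a first-order effect. Theorem \ref{thm:main} says that such an effect cannot persist for a forgetful optimizer with no regret. Schneider and Vodrahalli \cite{SV} study learners whose action depends only on a window of recent losses. Our optimizers also retain their iterate.

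\subsubsection{Sources of the method}

The function $V$ is the available storage of Willems \cite{Wil}. Storage functions were connected to regret by Cheung and Piliouras \cite{CP}. Passing to shifted interpolations and their invariant measures is standard in stochastic approximation \cite{Ben}. We use basic convex analysis from \cite{Roc} and basic ergodic theory from \cite{Wal}.

\section{Limit Systems via Compactness}\label{sec:limit}

In Sections \ref{sec:limit}--\ref{sec:main} we fix an optimizer as in Theorem \ref{thm:main} and put $\Omega:=\Ko$. If the optimizer is forgetful up to the boundary, the same arguments hold with $\Omega:=K$. We use that choice in Section \ref{sec:iff}.

Multiplying the step sizes or the gradients by a constant only rescales the functions $\psi$. So we may assume
\[
|x_{t+1}-x_t|\leq\alpha_t,\qquad \{g:|g|\leq2\}\subset\operatorname{conv}\G,\qquad \Gamma:=\sup_{g\in\G}|g|<\infty.
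\]
Let $D$ be the diameter of $K$, let $\rho(a):=\dist(a,\partial K)$, and let $\tau_t:=\sum_{j<t}\alpha_j$. By \eqref{steps}, for every $L>0$,
\begin{equation}\label{slow}
1/\alpha_t=o(t),\qquad \tau_t\to\infty,\qquad\tau_t=o(t),\qquad \lim_{s\to\infty}\ \max_{|t-s|\leq L/\alpha_s}|\alpha_t/\alpha_s-1|=0.
\end{equation}

We first let the adversary imitate gradients that are not in $\G$. Suppose that at some of the times $t$ it \emph{requests} a vector $\bar g_t$ with $|\bar g_t|\leq1$. Let $e$ be the sum of $g_j-\bar g_j$ over earlier requests. It then plays some $g_t\in\G$, determined by $e$, with $\ip{g_t}e\leq-2|e|$. Since
\[
|e+g_t-\bar g_t|^2\leq|e|^2-2|e|+(\Gamma+1)^2,
\]
the error $e$ stays bounded in terms of $\Gamma$. Summing by parts over the request times, and using $|\alpha_{t+1}-\alpha_t|=o(\alpha_t^2)$, we get
\begin{equation}\label{round}
\sum_{t\leq T}\ip{g_t-\bar g_t}{x_t-u}=O(1+\tau_T),\qquad
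\max_{t\leq s+L/\alpha_s}\Big|\sum_{s\leq j<t}\alpha_j(g_j-\bar g_j)\Big|=o(1).
\end{equation}

A \emph{path} is a pair $(x,G)\colon[0,\infty)\to K\times\R^d$ such that $x$ is $1$-Lipschitz, $G$ is $\Gamma$-Lipschitz and $G(0)=0$. Paths form a compact metric space under locally uniform convergence. The nonempty closed sets of paths form a compact metric space under the Hausdorff distance. The shifts
\[
S_r(x,G):=\big(x(r+\cdot),\,G(r+\cdot)-G(r)\big),\qquad r\geq0,
\]
act continuously on both spaces.

Each run defines a path, by linear interpolation of $x(\tau_t)=x_t$ and $G(\tau_t)=\sum_{j<t}\alpha_jg_j$. Its shift by $\tau_s$ is the run \emph{seen from time $s$}. Let $X_s$ be the closure of the set of all runs seen from time $s$. Then $X_s=S_{\tau_s}X_1$.

A \emph{limit system} is an element $X$ of the support of some weak limit point $\nu$, as $T\to\infty$, of the measures $\frac1T\sum_{s=1}^T\delta_{X_s}$. By the portmanteau theorem,
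\begin{equation}\label{density}
\{s:X_s\in U\}\text{ has positive upper density, for every neighborhood $U$ of $X$.}
\end{equation}
We call $X$ \emph{recurrent} if $S_{k_n}X\to X$ for some sequence $k_n\to\infty$.

\begin{lemma}\label{lem:recur}
Every shift of a limit system is a limit system. There are recurrent limit systems $Y_1,Y_2,\ldots$ and a set $\cS$ of density one such that $\dist(X_s,Y_s)\to0$ as $s\to\infty$ in $\cS$.
\end{lemma}

\begin{proof}
Fix $r\geq0$ and a continuous function $f$ on the space of closed sets of paths. The function $F(\sigma):=\int_\sigma^{\sigma+r}f(S_wX_1)\,dw$ is bounded and has a uniformly continuous derivative. Therefore
\[
f(S_rX_s)-f(X_s)=F'(\tau_s)=\frac{F(\tau_{s+1})-F(\tau_s)}{\alpha_s}+o(1).
\]
By summation by parts and \eqref{steps}, the sum over $s\leq T$ is $o(T)$. So every limit point $\nu$ is $S_r$-invariant, and $S_r$ maps its support into itself.

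Let $\mathcal Y$ be the set of recurrent limit systems. By Poincar\'e recurrence for $S_1$, $\nu$-almost every $X$ lies in $\mathcal Y$. Since this holds for every $\nu$, we have $\frac1T\sum_{s\leq T}\dist(X_s,\mathcal Y)\to0$. A bounded nonnegative sequence whose averages tend to zero tends to zero along a set of density one. Choose $Y_s\in\mathcal Y$ with $\dist(X_s,Y_s)\leq\dist(X_s,\mathcal Y)+1/s$.
\end{proof}

An \emph{arc} of a limit system $X$ is the restriction $\gamma$ of a path in $X$ to an interval $[r_0,r_1]$ on which $x$ lies in $\Omega$. We allow $r_0=r_1$. The arc goes from $x(r_0)$ to $x(r_1)$. Its \emph{input} is $G(r_1)-G(r_0)$, and its \emph{regret} is the affine function
\[
\ell_\gamma(u):=\int_{r_0}^{r_1}\ip{G'(r)}{x(r)-u}\,dr.
\]
The gradient of $\ell_\gamma$ is minus the input. Integration by parts shows that $\ell_\gamma$ is continuous under uniform convergence of arcs. For a run seen from time $s$, the same integral over $[0,L]$ equals
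\begin{equation}\label{riemann}
\alpha_s\sum_{s\leq j<s+\lfloor L/\alpha_s\rfloor}\ip{g_j}{x_j-u}+o(1),
\end{equation}
uniformly over runs, by \eqref{slow}.

\begin{lemma}\label{lem:splice}
Let $X$ be a limit system, let $p\in X$, and let $r_0\geq0$.
\begin{itemize}
\item[(a)] There is a path in $X$ that agrees with $p$ on $[0,r_0]$ and afterwards has any prescribed $1$-Lipschitz continuation of $G$. For each $u\in K$, there is also one that afterwards satisfies $G'=(x-u)/D$.
\item[(b)] For compact $Q\subset\Omega$ and $L,\eta>0$ there is $\delta>0$, independent of $X$, $p$ and $r_0$, with the following property. Let $\gamma$ be an arc on $[r_0,r_1]$ that lies in $Q$, has duration at most $L$, and starts within $\delta$ of the position of $p$ at time $r_0$. Then some path in $X$ agrees with $p$ on $[0,r_0]$, and on $[r_0,r_1]$ has the same $G'$ as $\gamma$ and positions within $\eta$ of those of $\gamma$.
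\item[(c)] If one arc ends at the time and place where another begins, their concatenation is an arc.
\end{itemize}
\end{lemma}

\begin{proof}
By \eqref{density}, there are $s_n\to\infty$ with $X_{s_n}\to X$. Each path in $X$ is then a limit of runs seen from the times $s_n$, and each subsequential limit of such runs is in $X$. Take runs converging to $p$. We change their gradients from the first time $t_n$ with $\tau_{t_n}\geq\tau_{s_n}+r_0$, and pass to a subsequential limit.

For (a), request either the average slope of the prescribed function over the current step, or $(x_t-u)/D$. Then apply \eqref{round}.

For (b), use the gradients of runs converging to $\gamma$. For large $n$, those runs lie during the relevant window in a fixed compact set $Q'\subset\Omega$ that is a neighborhood of $Q$ in $K$. Apply Definition \ref{def:forget} to $Q'$, $2L$ and $\eta$, and halve the resulting $\delta$.

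Part (c) follows by letting $\eta\to0$ in (b), since $X$ is compact.
\end{proof}

\section{Regret Against the Starting Point}\label{sec:start}

We now use the assumption of no regret. For $u\in K$, the \emph{homing run} for $u$ is the run that requests $\bar g_t=(x_t-u)/D$ at every time. By \eqref{round}, it satisfies
\begin{equation}\label{homing}
R_T(u)=\frac1D\sum_{t=1}^T|x_t-u|^2+O(1+\tau_T).
\end{equation}
So $\{t:|x_t-u|>\eta\}$ has density zero for each $\eta>0$. By \eqref{density}, for every limit system $X$ there are $s_n\to\infty$ such that
\begin{equation}\label{homing2}
X_{s_n}\to X,\qquad\text{and}\qquad x_{s_n}\to u\ \text{ in the homing run for }u.
\end{equation}
In particular, $X$ contains a path starting at $u$.

\begin{lemma}\label{lem:start}
If an arc $\gamma$ of a limit system starts at $u$, then $\ell_\gamma(u)\leq0$.
\end{lemma}

\begin{proof}
By Lemma \ref{lem:recur}, we may shift the limit system $X$ so that $\gamma$ is defined on $[0,L]$. Suppose $\ell_\gamma(u)=3\eta>0$. Let $Q\subset\Omega$ be a compact neighborhood in $K$ of the positions of $\gamma$. Let $2\delta$ be the constant given by Definition \ref{def:forget} for $Q$, $L$ and the tolerance $\eta/(\Gamma L)$. Put $n_s:=\lfloor L/\alpha_s\rfloor$.

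Suppose $s$ is large and $X_s$ is close enough to $X$. By \eqref{riemann}, some run has $|x_s-u|\leq\delta$, stays in $Q$ for the next $n_s$ steps, and incurs regret at least $2\eta/\alpha_s$ against $u$ in those steps. Let $w_s$ be its word of $n_s$ gradients. The set $\mathcal A$ of these times $s$ has positive upper density, by \eqref{density}. By forgetfulness, \emph{any} run with $|x_s-u|\leq\delta$ that receives $w_s$ from time $s$ incurs regret at least
\[
\eta/\alpha_s\geq(\eta/L)\,n_s
\]
against $u$ during that word.

Define a run as follows. At a time $t$ when no word is in progress, begin playing $w_t$ if $t\in\mathcal A$ and $|x_t-u|\leq\delta$. Otherwise request $(x_t-u)/D$.

Up to a total error $o(T)$ from \eqref{round}, each request contributes $|x_t-u|^2/D\geq0$ to $R_T(u)$. A request at a time in $\mathcal A$ contributes at least $\delta^2/D$. Completed words contribute at least $\eta/L$ per step. A word that is unfinished at time $T$ has length $o(T)$, by \eqref{slow}. Every time in $\mathcal A$ is a request time or belongs to a word, so
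\[
R_T(u)\geq\min(\eta/L,\,\delta^2/D)\,\big|\mathcal A\cap[1,T]\big|-o(T).
\]
This contradicts the assumption of no regret.
\end{proof}

\begin{lemma}\label{lem:const}
Every limit system contains the constant path $(u,0)$ for every $u\in\Omega$.
\end{lemma}

\begin{proof}
By \eqref{homing2} and Lemma \ref{lem:splice}(a), there is a path starting at $u$ with $G\equiv0$. If it is not constant, some initial arc ends at a point $b\neq u$. Continue this arc briefly with $G'=(b-u)/|b-u|$. The resulting arc has positive regret against $u$, contrary to Lemma \ref{lem:start}.
\end{proof}

\section{Future Regret Is a Bregman Divergence}\label{sec:bregman}

Fix a recurrent limit system $X$. For $u\in K$ and $a\in\Omega$, define
\[
V(u,a):=\sup\{\ell_\gamma(u):\gamma\text{ is an arc starting at }a\}\in[0,\infty],\qquad E_a:=\{u\in K:V(u,a)<\infty\}.
\]
The function $V(\cdot,a)$ is a supremum of affine functions, so it is convex. Lemma \ref{lem:start} gives $V(a,a)=0$. Thus $E_a$ is a convex set containing $a$. We write $\ri$ for relative interior.

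\begin{lemma}\label{lem:V}
The function $V(u,\cdot)$ is lower semicontinuous on $\Omega$. Every arc $\gamma$ from $a$ to $b$ satisfies
\begin{equation}\label{dp}
\ell_\gamma(u)+V(u,b)\leq V(u,a),\qquad\forall\,u\in K,
\end{equation}
and hence $E_a\subset E_b$. For $a\in\Ko$,
\begin{equation}\label{lower}
V(u,a)>0\ \text{ if }u\neq a,\qquad V(u,a)\geq\tfrac12|u-a|^2\ \text{ if }|u-a|<\rho(a).
\end{equation}
\end{lemma}

\begin{proof}
Let $\gamma$ be an arc starting at $a$, and let $r\geq0$ and $\eta>0$. By recurrence, $X$ has arcs that start after time $r$ and are, up to a time shift, arbitrarily close to $\gamma$. For $a'\in\Omega$ close enough to $a$, Lemma \ref{lem:splice}(b) attaches a nearby copy of such an arc to the constant path at $a'$. This gives an arc that starts at $a'$ at time $r$ and has regret at least $\ell_\gamma(u)-\eta$ against $u$.

Lower semicontinuity follows. Taking $a'=a$ shows that the supremum defining $V$ can be restricted to arcs starting at any prescribed time. Then \eqref{dp} follows by concatenation.

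Finally, start at $a$ and use $G'=(a-u)/|a-u|$ for a time $\theta<\rho(a)$. This gives regret at least $\theta|a-u|-\theta^2/2$ against $u$, which proves \eqref{lower}.
\end{proof}

\begin{lemma}\label{lem:brouwer}
If $a\in\Ko$, then $a\in\ri E_a$.
\end{lemma}

\begin{proof}
Let $\xi$ be a unit vector with $\ip\xi{u-a}\leq0$ for all $u\in E_a$. By the supporting hyperplane theorem, it suffices to show that equality holds on $E_a$. Fix $0<\theta<\rho(a)/3$, and let $Z$ be the closed ball of radius $\theta$ about $a$.

We first find an arc of duration $\theta$ with $G'=\xi$ that \emph{ends} at $a$. Let $X_{s_n}\to X$ with $s_n\to\infty$. For each $z$ in a countable dense subset of $Z$, take runs with $x_{s_n}\to z$. From time $s_n$ on, request $\xi$, starting with zero rounding error. The resulting gradients do not depend on $z$. Along a diagonal subsequence, these runs converge to arcs on $[0,\theta]$ with $G'=\xi$, going from $z$ to some point $P(z)$.

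By forgetfulness, $P$ is uniformly continuous, so it extends continuously to $Z$. Since $X$ is compact, there is such an arc from $z$ to $P(z)$ for every $z\in Z$. As $|P(z)-z|\leq\theta$, the map $z\mapsto a+z-P(z)$ sends $Z$ into itself. Brouwer's fixed point theorem gives $z\in Z$ with $P(z)=a$. Let $\gamma$ be the corresponding arc.

Put $\phi(r):=\ip\xi{x(r)}$. By Lemma \ref{lem:V}, $x(r)\in E_{x(r)}\subset E_a$. So $\phi$ is maximal at $r=\theta$. Let $r_*$ minimize $\phi$. Lemma \ref{lem:start} gives
\[
\int_{r_*}^\theta\big(\phi(r)-\phi(r_*)\big)\,dr\leq0,
\]
so $\phi(r_*)=\phi(\theta)$. Hence $\phi$ is constant. It follows that $\ell_\gamma(u)=\theta\ip\xi{a-u}$ and $\ell_\gamma(z)=0$.

Now \eqref{dp} gives $V(z,a)\leq V(z,z)=0$, so $z=a$ by \eqref{lower}. Applying \eqref{dp} once more gives $\theta\ip\xi{a-u}\leq0$ for all $u\in E_a$, as required.
\end{proof}

\begin{lemma}\label{lem:equal}
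If $\gamma$ is an arc in $\Ko$ from $a$ to $b$, then
\begin{equation}\label{equal}
\ell_\gamma(u)+V(u,b)=V(u,a),\qquad\forall\,u\in K.
\end{equation}
\end{lemma}

\begin{proof}
Let $\gamma$ be defined on $[r_0,r_1]$. Choose $\rho_0>0$ smaller than its distance to $\partial K$. Since \eqref{equal} is preserved under concatenation, we may assume that the duration of $\gamma$ is positive and at most $\theta_0$, where
\[
\theta_0\leq\rho_0/2,\qquad D\Gamma\theta_0^2/2<\rho_0^3/8.
\]
In Steps 1 and 2, $\sigma$ is a subarc of $\gamma$ of duration $\theta$, going from $p$ to $q$. Note that $\ell_\sigma(p)\geq-\Gamma\theta^2/2$.

\textbf{Step 1. Returning to $p$.} Continue $\sigma$ with $G'=(x-p)/D$. As long as the continuation stays within distance $\rho_0$ of $p$, Lemma \ref{lem:start} shows that
\[
\int|x-p|^2\,dr\leq D\Gamma\theta^2/2<\rho_0^3/8,
\]
where the integral is over the continuation. Reaching distance $\rho_0$ would require spending time $\rho_0/2$ at distance at least $\rho_0/2$. So this never happens, and the integral over all later times is finite. We obtain arcs $\sigma_n$ from $q$ to points $p_n\to p$, with $\ell_{\sigma_n}(p)\geq0$.

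\textbf{Step 2. The defect is quadratic.} Suppose $p\in\ri E_q$, so that $E_q$ contains the closed relative ball of some radius $\kappa>0$ about $p$. For $u\in E_q$, put
\[
e(u):=V(u,p)-V(u,q)-\ell_\sigma(u)\in[0,\infty].
\]
Let $u':=p-\frac\kappa D(u-p)\in E_q$ and $\lambda:=\frac\kappa{D+\kappa}$, so that $p=\lambda u+(1-\lambda)u'$. Apply \eqref{dp} to $\sigma_n$ at $u$ and at $u'$, and average. Since $\ell_{\sigma_n}$ is affine and $\ell_{\sigma_n}(p)\geq0$,
\[
\lambda V(u,p_n)+(1-\lambda)V(u',p_n)\leq\lambda V(u,q)+(1-\lambda)V(u',q).
\]
By lower semicontinuity, the same holds with $p$ in place of $p_n$. Therefore $\lambda e(u)+(1-\lambda)e(u')\leq-\ell_\sigma(p)$. As $e(u')\geq0$, we conclude that
\begin{equation}\label{defect}
0\leq e(u)\leq(1+D/\kappa)\,\Gamma\theta^2/2,\qquad\forall\,u\in E_q.
\end{equation}
In particular $E_p=E_q$.

\textbf{Step 3. Subdivision.} Put $E:=E_b$. The whole arc $\gamma$ lies in $E$ by Lemma \ref{lem:V}, and $b\in\ri E$ by Lemma \ref{lem:brouwer}. Let $r_*<r_1$ be the infimum of those $r\geq r_0$ for which $x([r,r_1])\subset\ri E$.

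Fix $r\in(r_*,r_1]$. By Step 2 with $q=b$, we have $E_p=E$ for all $p\in x([r,r_1])$. By compactness, one radius $\kappa$ works for all these points. Cut $[r,r_1]$ into $n$ equal pieces and add the bounds \eqref{defect}. The total defect is $O(1/n)$. Hence
\[
V(u,x(r))=V(u,b)+\ell_{\gamma|[r,r_1]}(u)
\]
for $u\in E$. For $u\notin E$, both sides are infinite.

Let $r\downarrow r_*$. By lower semicontinuity and \eqref{dp}, the identity also holds at $r_*$. Thus $E_{x(r_*)}=E$, and Lemma \ref{lem:brouwer} gives $x(r_*)\in\ri E$. Since $x$ is continuous with values in $E$, the definition of $r_*$ forces $r_*=r_0$.
\end{proof}

\begin{lemma}\label{lem:geom}
The sets $\ri E_a$, $a\in\Ko$, are the cells of a $1$-mirror geometry. If $u$ and $b$ lie in the same cell, then $V(u,b)=B_\psi(u,b)$. An arc in $\Ko$ that starts at $a$ and has input $G$ ends at $M(a,G)$, and this point lies in the cell of $a$.
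\end{lemma}

\begin{proof}
Fix $a\in\Ko$. Put $C:=\ri E_a$ and $\psi:=V(\cdot,a)$. Since $E_a\subset K$ is convex and meets $\Ko$, we have $C\subset\Ko$.

Let $Y$ be the set of $y\in\R^d$ such that some arc in $\Ko$ starts at $a$ and has input $-y$. If such an arc ends at $z$, then \eqref{equal} and $V(z,z)=0$ give
\begin{equation}\label{tilt}
V(u,z)=\psi(u)-\psi(z)-\ip y{u-z},\qquad\forall\,u\in K.
\end{equation}
So $E_z=E_a$, and $z\in C$ by Lemma \ref{lem:brouwer}. By \eqref{lower}, $z$ is the unique minimizer of $\psi-\ip y\cdot$. Continuing the arc with a constant unit vector $G'$ shows that $Y$ contains the open ball of radius $\rho(z)$ about $y$.

For $z\in C$, let $\partial\psi(z)$ be the set of subgradients of $\psi$ at $z$ that are parallel to $C$. These sets are nonempty, compact and convex, and they depend upper semicontinuously on $z$. So for any $b\in C$, the set
\[
\Sigma:=\bigcup_{z\in[a,b]}\partial\psi(z)
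\]
is connected. Also $0\in\Sigma\cap Y$. If $y\in\Sigma\cap Y$, then the unique minimizer of $\psi-\ip y\cdot$ lies on $[a,b]$. Hence $Y$ contains the open ball about $y$ of radius $\min_{[a,b]}\rho>0$. It follows that $\Sigma\cap Y$ is open and closed in $\Sigma$, so $\Sigma\subset Y$.

Thus \eqref{tilt} holds with $z=b$ for every $y\in\partial\psi(b)$. This has two consequences. First, $E_b=E_a$ for all $b\in C$, so the sets $\ri E_a$ partition $\Ko$. Second, the left side of \eqref{tilt} does not depend on $y$, so $\partial\psi(b)$ is a single point. Hence $\psi$ is continuously differentiable on $C$, and $V(u,b)=B_\psi(u,b)$.

By \eqref{lower}, $\ip{\nabla\psi(u)-\nabla\psi(b)}{u-b}\geq|u-b|^2$ for nearby $u,b\in C$. Subdividing segments shows that $\psi$ is $1$-strongly convex on $C$. A different base point in $C$ changes $\psi$ by an affine function, which does not change $B_\psi$. The last assertion of the lemma was shown just after \eqref{tilt}.
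\end{proof}

\section{Main theorem}\label{sec:main}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Take $\cS$ and $Y_s$ from Lemma \ref{lem:recur}. Let $M_s$ be the mirror step that Lemma \ref{lem:geom} assigns to $Y_s$. All errors below are uniform as $s\to\infty$ in $\cS$.

Consider a run with $x_s,\ldots,x_t\in Q$ and $t\leq s+L/\alpha_s$. For large $s$ we have $\tau_t-\tau_s\leq2L$. On $[0,\tau_t-\tau_s]$, the run seen from time $s$ is within $o(1)$ of an arc of $Y_s$. Apply Lemma \ref{lem:splice}(b) with the constant path at $x_s$. It lets us assume that this arc starts exactly at $x_s$.

For large $s$ the arc lies in $\Ko$. Its input is $\sum_{j=s}^{t-1}\alpha_jg_j+o(1)$, and it ends at $x_t+o(1)$. Lemma \ref{lem:geom} and the Lipschitz property of $M_s(x_s,\cdot)$ now give \eqref{maineq}. Assertion (i) follows from Lemma \ref{lem:const}.

For (ii), we show that $V(u,a)<\infty$ for all $u\in K$ and $a\in\Ko$, in any recurrent limit system $X$. Write $a=\lambda u+(1-\lambda)u'$ with $u'\in K$ and $0<\lambda<1$. By \eqref{homing}, the homing run for $a$ has $R_T(a)\geq-O(\sqrt T)$. By assumption $R_T(u')\leq O(\sqrt T)$. Since $R_T(\cdot)$ is affine, this run has $R_T(u)\geq-O(\sqrt T)$.

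Take $s_n$ as in \eqref{homing2} for this run. Let $\gamma$ be an arc on $[0,L]$ starting at $a$. From time $s_n$ on, give the homing run the gradients of runs converging to $\gamma$. By forgetfulness and \eqref{riemann}, its regret against $u$ increases by $(\ell_\gamma(u)+o(1))/\alpha_{s_n}$ in the next $\lfloor L/\alpha_{s_n}\rfloor=o(s_n)$ steps. That regret was at least $-O(\sqrt{s_n})$ before, and is at most $O(\sqrt{s_n})$ after. For large $n$, the constants in these two bounds do not depend on $\gamma$. So $\ell_\gamma(u)$ is bounded above independently of $\gamma$. As noted in the proof of Lemma \ref{lem:V}, arcs starting at time $0$ suffice to compute $V$. Hence $E_a=K$.
\end{proof}

In particular, optimal scale-free algorithms \cite{OP} with small steps must have long memory.

\begin{corollary}
Let $\G$ be a ball centered at $0$, and let $\alpha_t=1/\sqrt t$. Suppose a forgetful optimizer with small steps produces the same iterates when all gradients are halved. Then its worst-case regret is not $O(\sqrt T)$.
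\end{corollary}

\begin{proof}
Otherwise, a recurrent limit system has a single cell and is closed under $(x,G)\mapsto(x,G/2)$. Take a short arc in $\Ko$ from $a$ to $b$ with input $G\neq0$. Lemma \ref{lem:geom} shows that $\nabla\psi(a)-\nabla\psi(b)$ equals both $G$ and $G/2$, a contradiction.
\end{proof}

\section{The Boundary and the Converse}\label{sec:iff}

\begin{proof}[Proof of Theorem \ref{thm:iff}]
Assume \eqref{evi}, and let $B$ be a uniform bound for the divergences $B_{\psi_s}$. Fix $L$. Partition time from left to right as follows. At a large time $s\in\cS$, take a window of $\lfloor L/\alpha_s\rfloor$ steps. At any other time, take a single step. By \eqref{evi} and \eqref{slow}, the regret on a window is at most $B/L+o(1)$ per step. The single steps and the last unfinished window contribute $o(T)$. So $\limsup R_T/T\leq B/L$ for every $L$, and the optimizer has no regret.

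Conversely, assume no regret. Use Sections \ref{sec:limit}--\ref{sec:bregman} with $\Omega=K$, and fix a recurrent limit system $X$. Let $a\in\Ko$, $g\in\partial\G$ and $0<\theta<\rho(a)$. Take runs whose positions converge to $a$, and give them the constant gradient $g$. Responsiveness and Lemma \ref{lem:geom} yield
\[
\ip g{a-M(a,\theta g)}\geq c\theta.
\]
So no direction is orthogonal to the cell of $a$. All cells are therefore open. Since $\Ko$ is connected, there is only one.

For $b\neq a$ near $a$, write $\nabla\psi(a)-\nabla\psi(b)=\theta g$ with $g\in\partial\G$ and $0<\theta<\rho(a)$. Then $b=M(a,\theta g)$, so $c\theta\leq\Gamma|a-b|$. Hence $\nabla\psi$ is $\Lambda$-Lipschitz, where $\Lambda:=\Gamma^2/c$. In particular $\psi$ and $\nabla\psi$ extend continuously to $K$.

We claim that $V(u,b)=B_\psi(u,b)$ for all $u\in\Ko$ and $b\in K$. Take $b_n\in\Ko$ with $b_n\to b$. Lower semicontinuity gives $V(u,b)\leq B_\psi(u,b)$. For the reverse inequality, put
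\[
z_n(r):=b_n+\frac r{\Lambda D}(u-b_n),\qquad G_n(r):=\nabla\psi(b_n)-\nabla\psi(z_n(r)),\qquad0\leq r\leq\Lambda D.
\]
The function $G_n$ is $1$-Lipschitz. By Lemma \ref{lem:splice}(a), some arc starting at $b_n$ has $G=G_n$. By Lemma \ref{lem:geom}, this arc follows $z_n$ as long as it is in $\Ko$, and hence throughout. By \eqref{equal}, its regret against $u$ is $B_\psi(u,b_n)$. A subsequential limit is an arc starting at $b$ with regret $B_\psi(u,b)$ against $u$. This proves the claim.

By \eqref{dp}, every arc from $a$ to $b$ now satisfies
\[
\ell_\gamma(u)\leq B_\psi(u,a)-B_\psi(u,b)
\]
for $u\in\Ko$, and by continuity for $u\in K$. The Lipschitz constant of $B_\psi$ is bounded in terms of $\Lambda$ and $D$. Let $\psi_s$ be the function belonging to $Y_s$. Lemma \ref{lem:recur} then gives \eqref{evi}.
\end{proof}

\section{Rules with Short Memory}\label{sec:rules}

We prove Theorem \ref{thm:test} under a weaker assumption on the memory. For two gradient sequences, put
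\[
\Delta_j:=\sup_{x\in K}|H_j(x;g_1,\ldots,g_j)-H_j(x;g_1',\ldots,g_j')|.
\]
The assumption is that, for every $L>0$,
\begin{equation}\label{avg}
\lim_{s\to\infty}\ \sup\sum_{s\leq j\leq s+L/\alpha_s}\alpha_j\Delta_j=0,
\end{equation}
where the supremum is over pairs of sequences that agree from time $s$ on. Memory $o(1/\alpha_t)$ implies \eqref{avg}. Indeed, the first $o(1/\alpha_s)$ terms have total weight $o(1)$, and $\Delta_j=o(1)$ in the others.

\begin{lemma}\label{lem:memory}
An optimizer that follows a rule satisfying \eqref{avg} is forgetful. If it uses Euclidean projection, it is forgetful up to the boundary.
\end{lemma}

\begin{proof}
Let $\Lambda$ be the Lipschitz constant of the rule, and take two runs as in Definition \ref{def:forget}. For large $s$, while both runs stay a fixed distance from $\partial K$,
\[
|x_{j+1}-x_{j+1}'|\leq(1+\Lambda\alpha_j)|x_j-x_j'|+\alpha_j\Delta_j.
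\]
So $|x_j-x_j'|\leq e^{2\Lambda L}(\delta+o(1))$. For small $\delta$, this bound keeps the second run away from $\partial K$, by induction. With Euclidean projection the displayed inequality holds everywhere, since projection is nonexpansive.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:test}, assuming only \eqref{avg}]
Theorem \ref{thm:main} applies by Lemma \ref{lem:memory}. Fix $a\in\Ko$. For each $s\in\cS$, choose a run whose position $a_s$ at time $s$ satisfies $a_s\to a$. The map $y\mapsto M_s(a_s,-y)$ is the gradient of the convex conjugate of the corresponding divergence $B_\psi(\cdot,a_s)$. These maps are uniformly bounded and uniformly Lipschitz. Along a subsequence they converge locally uniformly to $\nabla\Phi$, where $\Phi$ is convex and $\nabla\Phi(0)=a$.

Let $\varphi^g_\theta$ be the flow of the Lipschitz vector field $-h(\cdot,g)$. By \eqref{avg} and Gronwall's inequality, a run that receives the constant gradient $g$ at late times tracks this flow on compact subsets of $\Ko$. So \eqref{maineq} gives
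\begin{equation}\label{flows}
\varphi^{g^k}_{\theta_k}\circ\cdots\circ\varphi^{g^1}_{\theta_1}(a)=\nabla\Phi\Big(-\sum_{i=1}^k\theta_ig^i\Big)
\end{equation}
for all $g^i\in\G$ and $\theta_i\geq0$ with $\sum_i\theta_i$ small.

Every small $y$ can be written as $-\sum_i\theta_ig^i$ with $\sum_i\theta_i=O(|y|)$. Put $z:=\nabla\Phi(y)$, and append further short pieces in \eqref{flows}. For any finitely many $w^i\in\G$ and $\lambda_i\geq0$, we get
\begin{equation}\label{deriv}
\nabla\Phi\Big(y-r\sum_i\lambda_iw^i\Big)=z-r\sum_i\lambda_ih(z,w^i)+o(r)\qquad\text{as }r\downarrow0.
\end{equation}
At $y=0$, this shows that $\sum_i\lambda_ih(a,w^i)$ is a function of $\sum_i\lambda_iw^i$. That function is defined on all of $\R^d$, and it is additive and positively homogeneous. So it is a linear map $A(a)$.

Since $a$ was arbitrary, $h(x,g)=A(x)g$ on $\Ko\times\G$. The map $A$ is continuous because $\G$ spans $\R^d$. Now \eqref{deriv} shows that $\Phi$ is $C^2$ near $0$, with $\nabla^2\Phi=A\circ\nabla\Phi$. So $A(a)$ is symmetric and positive semidefinite. If $A(a)$ is invertible, then $\nabla\Phi$ has a local inverse near $a$. Its Jacobian $A^{-1}$ is symmetric and positive definite, so this inverse is the gradient of a convex function.
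\end{proof}

\section{Adam and Its Variants}\label{sec:adam}

AdamW adds $\lambda x_t$, with $\lambda\geq0$, to the direction in \eqref{adam}. We allow the decay parameters $\beta_{i,t}\in[0,1)$ to depend on time.

\begin{corollary}
Let $K$ be any convex body, let $\G=\{2,-1\}^d$, and let $\eps,\lambda\geq0$. Suppose $\alpha_t/(1-\beta_{i,t})\to0$ for $i=1,2$. Then every optimizer that follows Adam or AdamW has linear regret.
\end{corollary}

\begin{proof}
Put $\omega_t:=\inf\{(1-\beta_{i,j})/\alpha_j:j\geq t/2,\ i=1,2\}$, so that $\omega_t\to\infty$. Let $W_t:=\lceil1/(\alpha_t\sqrt{\omega_t})\rceil$. Then $\alpha_tW_t\to0$, and $\prod_{t-W_t<j\leq t}\beta_{i,j}\to0$ by \eqref{slow}. The coordinates of $v_t$ are bounded above and away from zero for $t\geq1$. So the directions form a rule with memory $W_t$. Its steady response is $g/(|g|+\eps)+\lambda x$, coordinatewise.

Let $\mathbf1:=(1,\ldots,1)$. Linearity in $g$ would force
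\[
h(x,2\cdot\mathbf1)+2h(x,-\mathbf1)=\Big(\frac2{2+\eps}-\frac2{1+\eps}\Big)\mathbf1+3\lambda x
\]
to vanish on $\Ko$. It does not, so Theorem \ref{thm:test} gives linear regret.
\end{proof}

The same two slopes thus work for all parameters. With fixed decay parameters, the proof also covers NAdam, Adan and AdaMax as defined in \cite{HM}. Their buffers forget geometrically, their denominators stay away from zero on $\{2,-1\}^d$, and they have the same steady response as Adam. It covers ADOPT with $0<\eps<2$ as well, whose steady response is $g/\max(|g|,\eps)$.

\section{Muon, Shampoo, Lion and Preconditioned Descent}\label{sec:others}

In this section all decay parameters are fixed in $[0,1)$, and $K$ is any convex body.

\subsection{Muon and Shampoo}
Let $\G$ be a ball of matrices centered at $0$. Muon with Newton--Schulz iterations applies a nonzero odd polynomial $p$ to the singular values of $m_t/(\|m_t\|_F+\eps)$, where $\eps>0$. Shampoo \cite{GKS}, in its moving average form, uses the direction $(U_t+\eps I)^{-1/4}m_t(U_t'+\eps I)^{-1/4}$. Here $U_t$ and $U_t'$ are exponential moving averages of $g_tg_t^{\top}$ and $g_t^{\top}g_t$.

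Both directions are continuous functions of bounded moving averages, so they have memory $W_t$ for any $W_t\to\infty$. At $g=re_1e_1^\top$ with $r>0$, their steady responses are $e_1e_1^\top$ times $p(r/(r+\eps))$ and $r/\sqrt{r^2+\eps}$, respectively. These functions are analytic, bounded and not identically zero on $(0,\infty)$. So neither is proportional to $r$ on any interval. By Theorem \ref{thm:test}, both methods have linear regret.

\subsection{Lion and signed momentum}
Lion \cite{Lion} uses the direction $\operatorname{sign}(c_t)$, where
\[
c_t=\beta_1m_{t-1}+(1-\beta_1)g_t,\qquad m_t=\beta_2m_{t-1}+(1-\beta_2)g_t.
\]
The case $\beta_1=\beta_2$ is signed momentum. This rule is discontinuous, so we check \eqref{avg} directly. Let $\G=\{a,-1\}^d$ with $a>1$, and work in one coordinate. We have
\[
c_t=\beta_2c_{t-1}+(1-\beta_1)g_t+(\beta_1-\beta_2)g_{t-1}.
\]
So for $k\geq1$, the difference $c_{t+k}-\beta_2^kc_t$ is a linear combination of $g_t,\ldots,g_{t+k}$ whose coefficients sum to $1-\beta_2^k\neq0$. Each pattern of the two slopes makes this combination vanish for at most one value of $a$. Choose $a$ outside this countable set. Then for each $N$ there is $\delta>0$ such that any two times with $|c_t|<\delta$ are at least $N$ apart.

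If two gradient sequences agree from time $s$ on, then $|c_j-c_j'|<\delta$ after a bounded number of steps. From then on, their signs can differ only when $|c_j|<\delta$. So the sum in \eqref{avg} is $O(L/N)+o(1)$ for every $N$, and \eqref{avg} holds. The steady response $\operatorname{sign}(g)$ is not linear on $\G$, since $a\neq1$.  Section \ref{sec:rules} now shows that Lion has linear regret.

\subsection{Preconditioned gradient descent}
Let $H_t=A(x_t)g_t$, where $A$ is Lipschitz on $K$ and everywhere invertible. By Theorem \ref{thm:test}, no regret is possible only if $A^{-1}$ is a Hessian metric. This rule is already linear in the gradient, so the obstruction differs from the one in Theorem \ref{thm:HM}.

For example, let $d\geq2$ and $A(x)=\lambda(x)I$ with $\lambda>0$. If $\nabla^2\psi=I/\lambda$ on a ball, then $\partial_i\psi$ depends only on the $i$-th coordinate. So $\lambda$ depends only on the first coordinate, and also only on the second. Hence \emph{every nonconstant positive Lipschitz dependence of a scalar learning rate on the position causes linear regret}.

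\appendix
\section{Sharpness of the Memory Scale}\label{sec:sharp}

The regret estimate below is the standard one for slowly varying step sizes; compare \cite[Theorem 5]{RKK}.

\begin{theorem}\label{thm:sharp}
Let $W_t\leq t$ be positive integers with $\alpha_tW_t\to\infty$. Let $K=[-1,1]$ and $\G=\{\pm1,\pm2\}$. Some optimizer following a rule with memory $W_t$ has no regret and does not satisfy \eqref{maineq}, for any mirror geometries and any infinite set $\cS$.
\end{theorem}

\begin{proof}
By \eqref{slow}, $\sigma_t:=\sum_{t-W_t<j\leq t}\alpha_j\to\infty$. Put $\lambda_t:=\inf_{j\geq t}\sigma_j$ and $q_t:=\min(1,\alpha_t/\sqrt{\lambda_t})$. Then $q_t=o(\alpha_t)$. Since $\lambda_t$ is nondecreasing,
\[
\sum_{t-W_t<j\leq t}q_j\geq\sqrt{\lambda_t}-O(1)\to\infty.
\]
Use projected RMSProp with $v_0=1$, $v_t=(1-q_t)v_{t-1}+q_tg_t^2$ and $H_t=g_t/\sqrt{v_t}$. Then $1\leq v_t\leq4$, and the rule has memory $W_t$.

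Put $\eta_t:=\alpha_t/\sqrt{v_t}$. Nonexpansiveness of the projection gives
\[
g_t(x_t-u)\leq\frac{(x_t-u)^2-(x_{t+1}-u)^2}{2\eta_t}+2\eta_t.
\]
Moreover $|\eta_t^{-1}-\eta_{t-1}^{-1}|\leq2|\alpha_t^{-1}-\alpha_{t-1}^{-1}|+3q_t/\alpha_t\to0$. Summation by parts gives $R_T\leq o(T)$.

Consider two runs whose gradients have the sign of the current iterate, taken positive at $0$. Let the first use $|g_t|=1$ and the second $|g_t'|=2$. Then $x_t,x_t'\to0$, while $v_t=1$ and $v_t'\to4$. From time $s$ on, give each run the constant gradient $1$ or $-1$. The second moments change by $o(1)$ in $O(1/\alpha_s)$ steps. So \eqref{maineq} would imply, along $\cS$,
\[
M_s(x_s,\theta)\to-\theta,\qquad M_s(x_s',\theta)\to-\theta/2,\qquad\forall\,|\theta|\leq1/2.
\]
By the first limit, the cell of $x_s$ eventually contains $[-1/4,1/4]$. It then contains both $x_s'$ and $M_s(x_s,-1/8)$, and $x_s'<M_s(x_s,-1/8)$. Hence $\psi'(x_s')\leq\psi'(x_s)+1/8$ for the function $\psi$ on this cell. The mirror step $M_s(a,G)$ is nondecreasing in $\psi'(a)-G$, so
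\[
M_s(x_s',1/2)\leq M_s(x_s,3/8).
\]
In the limit this says $-1/4\leq-3/8$, a contradiction.
\end{proof}

\end{document}
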